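# The depth of random residual networks - exact round complexity, effective depth, and the limits of dilution

Claude

*Autonomous unpublished manuscript*

## Abstract

Philipp, Song and Carbonell (2017) showed that diluting nonlinear blocks with skip connections suppresses exploding gradients, and asked how dilution, gradient scale and depth are related. We study this question through lower bounds on the number of parallel rounds needed to compute a network's output. Our setting is Gaussian-initialized networks with centered nonlinearities, as the width $d$ tends to infinity at fixed depth.

Suppose an algorithm may query every block $d^\nu$ times per round, where $\nu>0$ is not an integer and the hidden width is at least $d$ and much larger than $d^\nu$. We determine the optimal mean squared error after $n$ rounds, over all adaptive algorithms. It equals the probability that a generalized Horton–Strahler number of an explicit random tree exceeds $n$.

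For increasingly deep and diluted networks with a fixed nonlinearity and $\nu<1$, it follows that the number of rounds needed is asymptotically equal to the effective depth. For centered ReLU and $\nu>1$, it is of order $1+\log G/\log\lceil\nu\rceil$ under every dilution schedule, where $G$ is the gradient scale coefficient. For $1<\nu<2$, networks whose gradient grows only slightly in each block need exponentially larger gradients than the best network without skip connections to force the same number of rounds.

## 1 Introduction

A deep network is meant to perform many nonlinear computations, each of which builds on the previous ones. Counting layers does not show that this happens. Veit et al. (2016) argued that a ResNet behaves like an ensemble of much shallower networks. Philipp, Song and Carbonell (2017), henceforth PSC, connected this idea to exploding gradients through three concepts: the gradient scale coefficient (GSC), dilution and effective depth.

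**Measuring depth.** Effective depth is read off an expansion of the Jacobian. PSC also test for depth by replacing parts of a network with a Taylor approximation. When the replacement works, the network is shallow. When it fails, a better approximation might still exist. Is there an amount of depth that no method can remove, and does effective depth measure it?

**The limits of dilution.** PSC show that $k$-dilution divides the growth of the GSC by about $k^2+1$. They also show that about $k^2$ blocks are then needed before the network stops being nearly linear (their theorems 4 and 5). The second result distinguishes linear from nonlinear networks, but it does not distinguish deep from shallow ones. Could a well-chosen dilution schedule remove the gradient and keep the depth? Their appendix A.4 leaves questions of this kind open.

We answer these questions at initialization, in a query model. An algorithm receives an input and may evaluate all blocks in parallel on $d^\nu$ points each. It then computes without restriction and repeats. The number of rounds it needs is the *sequential depth*. All results concern Gaussian weights, centered nonlinearities, non-integer $\nu>0$, hidden width $m\ge d$ with $m/d^\nu\to\infty$, and the limit $d\to\infty$ taken before any limit in depth.

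We make four contributions.

1. We find the exact optimal error after any number of rounds (section 3). The main work is the lower bound. It holds for all adaptive algorithms, even those that know the first weight matrix of every block.
2. For $\nu<1$, we show that sequential depth and effective depth agree to first order in deep, increasingly diluted networks with a fixed nonlinearity (section 4). For $B$ centered ReLU blocks with dilution levels $k_b=\sqrt b$, both are $(2.78\ldots+o(1))\ln B$.
3. For $\nu>1$ and a fixed nonlinearity that is not a polynomial of degree below $\nu$, we show that the logarithm of the GSC determines sequential depth up to constants, whatever the dilution schedule (section 5.1).
4. For $1<\nu<2$, we show that sequential depth $D$ can be reached with GSC $2^{D/2}$. In contrast, it requires GSC at least $2^{(5/8-O(\delta))(D-3)}$ if each block multiplies the squared GSC by at most $1+\delta$, for small $\delta$ (section 5.2).

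Section 6 covers related work and section 7 concludes. All proofs are in the appendix.

## 2 Sequential depth defined - rounds of queries

### 2.1 Notation and terminology

We write $|\cdot|$ for Euclidean length and $g$ for a standard Gaussian scalar. A function $\varphi$ on $\mathbb R^r$ is *tame* if, for some $C$,
$$|\varphi(\alpha)-\varphi(\alpha')|\le C(1+|\alpha|+|\alpha'|)^C|\alpha-\alpha'|.$$

An *architecture* has $B$ blocks, numbered from the input. Block $b$ has constants $a_b\ge0$ and $c_b>0$ with $a_b^2+c_b^2=1$. It also has a tame nonlinearity $\sigma_b$ with $\mathbb E\sigma_b(g)=0$ and $\mathbb E\sigma_b(g)^2=1$. On a fixed unit vector $x_0\in\mathbb R^d$, the network computes
$$x_b=a_bx_{b-1}+c_b\rho_b(x_{b-1}),\qquad \rho_b(x)=m^{-1/2}\,V_b\,\sigma_b(W_bx).$$
The entries of $W_b\in\mathbb R^{m\times d}$ are $N(0,1)$, those of $V_b\in\mathbb R^{d\times m}$ are $N(0,1/d)$, and all are independent.

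In the terminology of PSC, block $b$ is $k_b$-diluted with $k_b=a_b/c_b$, and centering removes domain bias. We call the network *vanilla* if all $a_b=0$. The *weight* of block $b$ is $c_b^2=1/(k_b^2+1)$, and the total weight is $T=\sum_bc_b^2$.

Let $p_{b,l}$ be the squared coefficient of $\sigma_b$ on the orthonormal Hermite polynomial of degree $l$. These numbers form a probability distribution on $l\ge1$. Put
$$\xi_b(q)=\sum_lp_{b,l}\,q^l,\qquad \chi_b=\sum_l l\,p_{b,l}=\mathbb E\sigma_b'(g)^2 .$$
We drop the index $b$ when it is clear. *Centered ReLU* is ReLU shifted and scaled to meet our normalization. It has $\chi=\pi/(\pi-1)$.

### 2.2 Algorithms

Fix a non-integer $\nu>0$. Throughout the paper,
$$j=\lfloor\nu\rfloor,\qquad N=\lfloor d^\nu\rfloor,\qquad m\ge d,\qquad m/N\to\infty. \tag{1}$$
For $\nu<1$ this allows $m=d$.

**Definition 1.** An *$n$-round algorithm* knows $x_0$ and the architecture. In each round it submits at most $N$ queries to each block, chosen from its random seed and the answers of earlier rounds. After $n$ rounds it outputs an estimate $\hat x$ of $x_B$. There are two kinds.

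- A *black-box* algorithm submits $x\in\mathbb R^d$ and receives $\rho_b(x)$.
- A *gray-box* algorithm also knows all $W_b$. It submits any $h\in\mathbb R^m$ and receives $V_bh$.

One gray-box query can return a value of $\rho_b$ or a directional derivative. A full Jacobian costs $d$ queries. Since $m$ gray-box queries reveal the whole block, a condition like the last one in (1) is needed.

### 2.3 Gradient scale and effective depth

The Jacobian of the network is the product of the matrices $a_bI+c_b\nabla\rho_b(x_{b-1})$. As in section 4.2 of PSC, expand this product, and let $res^\lambda$ be the sum of the terms with at least $\lambda$ residual factors. PSC measure Jacobians in the norm $\|A\|_{qm}=\|A\|_F/\sqrt d$.

**Proposition 1.** *For a fixed architecture, as $d\to\infty$ with $m\ge d$, $\|res^\lambda\|_{qm}^2$ converges in probability to*
$$M(\lambda)=\sum_{S\subseteq\{1,\dots,B\},\ |S|\ge\lambda}\ \prod_{b\in S}c_b^2\chi_b\prod_{b\notin S}a_b^2 .$$
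*The GSC from input to output converges to $G$, where $G^2=M(0)=\prod_b\big(1+c_b^2(\chi_b-1)\big)$.* (See section C for the proof.)

**Definition 2.** For $0<\epsilon<1$, the *effective depth* $\Lambda(\epsilon)$ is the largest $\lambda$ with $M(\lambda)\ge\epsilon$.

This is the ResNet version of effective depth, at initialization and counted in blocks. PSC also define a version for training trajectories, which we do not study.

## 3 The optimal error - the rank of a random tree

Grow a random tree from a root at level $B$. Independently, each node at level $b\ge1$ is a *skip node* with one child, with probability $a_b^2$, or a *residual node* with $l$ children, with probability $c_b^2p_{b,l}$. Its children lie at level $b-1$. The nodes at level 0 are the leaves.

**Definition 3.** The *$j$-rank* of a leaf is 0. A skip node has the rank of its child. For a residual node, list the ranks of its children as $s_1\ge s_2\ge\dots$, padded with zeros. Its rank is
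$$\max(s_1,\ s_{j+1}+1).$$
Let $e_j(n)$ be the probability that the root has $j$-rank greater than $n$.

The 0-rank is the largest number of residual nodes on a path to a leaf. The 1-rank follows the Horton–Strahler rule: it increases when the two highest-ranked children tie.

**Theorem 1.** *Fix an architecture and $n\ge0$, and assume (1). For both black-box and gray-box algorithms,*
$$\lim_{d\to\infty}\ \inf_{n\text{-round algorithms}}\mathbb E|\hat x-x_B|^2=e_j(n).$$
(See sections D.1 and D.2 for the proof.)

For comparison, the estimate $\hat x=0$ has limiting error 1.

**Definition 4.** The *sequential depth* $D_j(\epsilon)$ is the smallest $n$ with $e_j(n)\le\epsilon$. We write $D_j=D_j(1/2)$.

The rank rule has a simple interpretation. In one round, an algorithm can learn a degree-$j$ expansion of each block around its current estimate of that block's input. It can then compose these polynomials for free. A term becomes computable once all but $j$ of its factors were known in the previous round and the others are computable now.

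For $j=0$ this procedure is a Picard iteration, and for $j=1$ it is Newton's method. In both cases the nonlinearity is first smoothed to reflect the remaining uncertainty. The lower bound says that no other use of the queries does better, after any number of rounds. In particular, $d^{1.99}$ queries per round give the same limiting error as $d^{1.01}$.

## 4 Effective depth - necessary as well as sufficient

Call a sequence of architectures *increasingly diluted* if, for every $\delta>0$, there is a $b_0$ such that all sufficiently late members have $c_b^2\le\delta$ for $b>b_0$. One example is a constant dilution level that tends to infinity. Another is $k_b=\sqrt b$, the schedule PSC observe in their ResNets.

**Theorem 2.** *Let $0<\epsilon<1$. Every architecture has $D_0(\epsilon)\le\Lambda(\epsilon)$. Consider further an increasingly diluted sequence with $T\to\infty$, in which all blocks use one fixed nonlinear $\sigma$. Then*
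$$\frac{D_0(\epsilon)}T\to\kappa\qquad\text{and}\qquad\frac{\Lambda(\epsilon)}T\to\kappa,$$
*where $\kappa>\chi$ solves $\kappa\ln(e\chi/\kappa)=1$.* (See section D.3 for the proof.)

For centered ReLU with $k_b=\sqrt b$, we have $T=\ln B+O(1)$ and $\kappa=2.78\ldots$. As $B$ grows, $2.79\ln B$ rounds give vanishing error. With $2.77\ln B$ rounds and $\nu<1$, no algorithm does asymptotically better than outputting zero.

The absolute threshold in definition 2 matters. By proposition 1, nearly all of the squared gradient norm lies in terms with $(\chi+o(1))T\approx1.47\ln B$ residual factors. Measuring where the bulk of the gradient lies would underestimate the sequential depth of this network by almost half.

## 5 The limits of dilution - gradient scale versus depth

### 5.1 Arbitrary dilution schedules

When all blocks use the same nonlinearity, write $\eta_j=\sum_{l>j}p_l$.

**Theorem 3.** *Let $j\ge1$. Suppose all blocks use one $\sigma$ that is not a polynomial of degree at most $j$. For every $B$ and all dilution levels,*
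$$\left\lfloor\frac{\ln G^2}{(\chi-1)\tau_j}\right\rfloor\le D_j\le\left\lceil\frac{\ln (2G^2)}{\ln(j+1)}\right\rceil,\qquad \tau_j=3+\frac1{\eta_1}\log_2\frac{8(j+1)}{\eta_j}.$$
*The upper bound holds for every architecture. For centered ReLU, $1+D_j$ is within absolute constant factors of $1+\ln G/\ln(j+1)$.* (See section D.4 for the proof.)

Dilution therefore reduces $\log G$ and sequential depth in the same proportion, up to constants. The ReLU case also shows how little extra parallelism buys. Raising the budget from about $d$ to about $d^j$ saves only a factor of order $\log(j+1)$ in rounds.

### 5.2 Gradual networks

For $j=1$, the upper bound of theorem 3 is attained up to one round. The vanilla network with $\sigma(\alpha)=(\alpha^2-1)/\sqrt2$ has a complete binary tree, so $D_1=B$ and $G=2^{B/2}$. Networks whose gradient grows in small steps cannot match this rate.

**Theorem 4.** *Let $\delta<5/8$ and suppose $c_b^2(\chi_b-1)\le\delta$ for every block. The nonlinearities may differ between blocks. Then*
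$$D_1\le3+\frac45\cdot\frac{1+\delta}{1-8\delta/5}\,\log_2G^2 .$$
(See section D.5 for the proof.)

The hypothesis covers both forms of dilution that PSC consider: strong skip connections, and nonlinearities that are close to linear. As $\delta\to0$, each unit of sequential depth costs at least a factor $2^{5/8}$ in the GSC, against $2^{1/2}$ for the quadratic vanilla network.

## 6 Related work

Song et al. (2021), Danieli et al. (2023) and Lim et al. (2024) evaluate sequential models in parallel by fixed-point or Newton iterations. The closest work is that of Gonzalez et al. (2025). They relate the Lyapunov exponent to the conditioning of the least-squares objective behind these methods, and they prove convergence rates for Gauss–Newton. Their negative results concern that objective, whereas theorem 1 covers every algorithm in the query model. Brown-Cohen et al. (2026) give upper bounds on the serial depth of networks viewed as circuits. Earlier lower bounds on parallel rounds include Kung (1976), for exact evaluation of rational recurrences, and Nemirovski (1994), for constructed instances of convex optimization. We know of no earlier determination of the optimal error for randomly initialized networks.

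The branching process, including its version with skip connections, is due to Liang and Tran-Bach (2020), who use its population size to describe the kernel. The formula for $G$ is a standard mean field calculation (Poole et al., 2016; Yang and Schoenholz, 2017).

Esparza et al. (2010) showed that Newton's method on generating functions enumerates trees by Horton–Strahler number. A continuous-time binary version of our recursion appears in Kovchegov and Zaliapin (2012). The $j$-rank is a variant of the $k$-ary register function studied by Brandenberger et al. (2021). The tree calculation in theorem 2 follows the classical first-birth argument (Biggins, 1976). For $\chi=2$ it gives the constant $4.311\ldots$ for the height of binary search trees (Devroye, 1986). Our contribution is to prove that these tree statistics equal a query complexity.

Our proof uses Gaussian conditioning as in Bolthausen (2014) and Bayati and Montanari (2011). Celentano et al. (2020) proved round-by-round optimality results for first-order methods in estimation. The thresholds at integer $\nu$ parallel those of Ghorbani et al. (2021) for kernel regression, and our trace bound is a dimension argument of the kind in Hsu (2021). The additional difficulty here is that the uncertain input of each block is produced by earlier blocks, which have themselves been queried adaptively. Lemma 4 handles this.

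## 7 Conclusion

**Summary.** For wide Gaussian-initialized networks with centered nonlinearities, under the query budgets in (1), the optimal error after $n$ rounds is a tail probability of the rank of a random tree. Gradient scale and effective depth are first-moment statistics of the same tree, which lets us compare all three.

**Implications within this model.**

- **Effective depth has an operational meaning.** In the setting of theorem 2, it is asymptotically the number of rounds needed with fewer than $d$ queries per block, in the sense $\nu<1$.
- **Dilution does not preserve depth.** In the setting of theorem 3, schedules with the same GSC have the same sequential depth up to constants.
- **Small steps have a price.** For $1<\nu<2$, gradual networks fall short of the best tradeoff between gradient and depth.

---

# Appendix

## A Further discussion

Our lower bounds count rounds of queries. They are not circuit lower bounds for an evaluator that has read all the weights. They also do not cover backward passes charged as single queries. We prove nothing about trained weights, where dilution may have benefits that are invisible at initialization.

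Three questions remain open: the optimal error for integer $\nu$, the behavior when $B$ grows with $d$, and the best constant in theorem 4.

## B Further notation and lemmas

An arrow between random quantities denotes convergence in probability as $d\to\infty$. Constants $C$ do not depend on $d$. The map $\operatorname{clip}$ is the Euclidean projection onto the unit ball. For a block whose matrix $W$ has rows $w_i$, write
$$\varphi[v_1,\dots,v_r]=m^{-1/2}\big(\varphi(w_i\cdot v_1,\dots,w_i\cdot v_r)\big)_{i\le m}.$$
Thus $\rho(x)=V\sigma[x]$. By Jensen's inequality and induction on $b$, all moments of $|x_b|$ are bounded uniformly in $d$.

### B.1 A single block

**Lemma 1.** *Let $v=(v_1,\dots,v_r)$ be independent of $(W,V)$, with Gram matrix tending to a fixed $Q$. Let $Z\sim N(0,Q)$, and let $\varphi,\psi$ be tame.*

*(a) Both $\langle\varphi[v],\psi[v]\rangle$ and $\langle V\varphi[v],V\psi[v]\rangle$ tend to $\mathbb E\varphi(Z)\psi(Z)$. Also $\langle V\varphi[v],v_k\rangle\to0$ for each $k$.*

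*(b) Let $v'$ be another tuple independent of $W$, with $|v_k-v_k'|\to0$ for each $k$. Then $|\varphi[v]-\varphi[v']|\to0$. The pair $(v,v')$ need not be independent of $W$.*

*Proof.* (a) Given $v$, the first inner product is an average of $m$ independent terms. Apply Chebyshev's inequality and continuity of the Gaussian expectation in the covariance. Given $v$ and $W$, the other two inner products have means $\langle\varphi[v],\psi[v]\rangle$ and 0, and variances $O_P(1/d)$.

(b) Let $\alpha_i,\alpha_i'\in\mathbb R^r$ be the two arguments of $\varphi$ in row $i$, and put $A_i=1+|\alpha_i|+|\alpha_i'|$. Since $|\alpha_i-\alpha_i'|\le A_i$, tameness and Cauchy–Schwarz give
$$|\varphi[v]-\varphi[v']|^2\le C\Big(\frac1m\sum_iA_i^{C}\Big)^{1/2}\Big(\frac1m\sum_i|\alpha_i-\alpha_i'|^2\Big)^{1/2}.$$
The first average is $O_P(1)$, because each tuple is separately independent of $W$. The second tends to 0, because $\|W\|_{op}=O_P(\sqrt m)$ when $m\ge d$. ∎

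### B.2 The rank recursion

Let $q_b^n$ be the probability that a node at level $b$ has $j$-rank at most $n$. For $0\le q\le q'\le1$ with $q<1$, put
$$\Xi(q,q')=\sum_{k\le j}\frac{\xi^{(k)}(q)}{k!}(q'-q)^k,$$
and put $\Xi(1,1)=1$.

A residual node has rank at least 1. For $n\ge1$, it has rank at most $n$ exactly when all its children do and at most $j$ of them have rank $n$. Hence $q_0^n=1$ for $n\ge0$, and
$$q_b^0=a_b^2q_{b-1}^0,\qquad q_b^n=a_b^2q_{b-1}^n+c_b^2\,\Xi_b(q_{b-1}^{n-1},q_{b-1}^n)\quad(n\ge1). \tag{2}$$
By definition, $e_j(n)=1-q_B^n$.

### B.3 Truncated Hermite expansions

Let $H_k(\alpha;\tau)=\mathbb E(\alpha+\mathrm i\sqrt\tau g)^k$ be the Hermite polynomial for variance $\tau$. For $q<1$, let $\bar\sigma_q(\alpha)=\mathbb E\sigma(\alpha+\sqrt{1-q}\,g)$. All its derivatives grow at most polynomially. Define the tame functions
$$F_{q,q'}(\alpha,\alpha')=\sum_{k\le j}\frac{\bar\sigma_q^{(k)}(\alpha)}{k!}H_k(\alpha'-\alpha;\,q'-q),\qquad F_{1,1}(\alpha,\alpha')=\sigma(\alpha),$$
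$$R_q(\alpha,\alpha')=\sigma(\alpha')-F_{q,1}(\alpha,\alpha').$$

Let $\beta$ be a standard Brownian motion with filtration $\mathcal F_t$. For $q<1$, Hermite expansion in the increment $\beta_1-\beta_q$ gives the orthogonal series
$$\sigma(\beta_1)=\sum_{k\ge0}\frac{\bar\sigma_q^{(k)}(\beta_q)}{k!}H_k(\beta_1-\beta_q;1-q).$$
Smoothing sends $H_l(\cdot\,;1)$ to $H_l(\cdot\,;q)$, so
$$\mathbb E\,\bar\sigma_q^{(k)}(\beta_q)^2=\sum_{l\ge k}p_l\frac{l!}{(l-k)!}q^{l-k}=\xi^{(k)}(q).$$
The process $H_k(\beta_t-\beta_q;t-q)$, $t\ge q$, is a martingale with second moment $k!(t-q)^k$. Therefore $Y_{q,q'}=F_{q,q'}(\beta_q,\beta_{q'})$ satisfies
$$\mathbb EY_{q,q'}^2=\mathbb EY_{q,q'}\sigma(\beta_1)=\Xi(q,q'), \tag{3}$$
$$\mathbb E[Y_{q,1}\mid\mathcal F_{q'}]=Y_{q,q'},\qquad \mathbb E[Y_{q,q'}\mid\mathcal F_q]=\mathbb E[\sigma(\beta_1)\mid\mathcal F_q]. \tag{4}$$
These identities are immediate when $q=1$.

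Finally, let $q<1$. Let $g_1,g_2$ be standard Gaussians with correlation $r$, independent of $\alpha\sim N(0,q)$. The remainder $R_q$ contains only the degrees $k>j$, so
$$\Big|\mathbb E\prod_{i=1,2}R_q\big(\alpha,\alpha+\sqrt{1-q}\,g_i\big)\Big|=\Big|\sum_{k>j}\frac{\xi^{(k)}(q)}{k!}(1-q)^kr^k\Big|\le|r|^{j+1}. \tag{5}$$

### B.4 Ideal estimates and surrogate networks

When we discuss block $b$ in round $n\ge1$, we abbreviate $q=q_{b-1}^{n-1}$ and $q'=q_{b-1}^n$.

The *ideal estimates* are defined by $y_0^n=x_0$, $y_b^0=a_by_{b-1}^0$, and
$$y_b^n=a_by_{b-1}^n+c_bV_bF_{q,q'}[y_{b-1}^{n-1},y_{b-1}^n].$$

The *surrogate network* replaces each residual block by a polynomial plus noise. For $n\ge1$ put
$$P_b^n(x)=V_bF_{q,1}[y_{b-1}^{n-1},x],\qquad v_b^n=1-\Xi_b(q,1),$$
and put $P_b^0=0$, $v_b^0=1$. For $z=(z_1,\dots,z_B)$, set $s_0^n(z)=x_0$ and
$$s_b^n(z)=\operatorname{clip}\Big(a_bs_{b-1}^n(z)+c_bP_b^n(s_{b-1}^n(z))+c_b\sqrt{v_b^n}\,z_b\Big).$$
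A *noise* is a tuple $z$ of independent $N(0,I_d/d)$ vectors. It is *fresh* if it is independent of everything else. Both $y_b^n$ and $P_b^n$ depend only on blocks $1,\dots,b$.

**Lemma 2.** *Let $z,z'$ be fresh noises and $0\le r\le n$. Then $|x_b|^2$ and $|s_b^n(z)|^2$ tend to 1, and*
$$\langle y_b^r,y_b^n\rangle,\ \ \langle y_b^r,x_b\rangle,\ \ \langle y_b^r,s_b^n(z)\rangle\ \to\ q_b^r,\qquad \langle s_b^n(z),s_b^n(z')\rangle\to q_b^n .$$

*Proof.* We use induction on $b$. The case $b=0$ is clear. Suppress the index $b-1$. By hypothesis, the limiting Gram matrix of $(y^0,\dots,y^n,x)$ is the covariance of $(\beta_{q^0},\dots,\beta_{q^n},\beta_1)$. That of $(y^0,\dots,y^n,s^n(z),s^n(z'))$ is the covariance of $(\beta_{q^0},\dots,\beta_{q^n},\beta_1,\beta_1')$. Here $\beta'$ equals $\beta$ until time $q^n$ and then continues independently.

Apply lemma 1(a). The residual contributions to $y_b^r$, $x_b$ and $s_b^n(z)$ correspond to $Y_{q^{r-1},q^r}$, $\sigma(\beta_1)$ and $Y_{q^{n-1},1}$. A contribution with round index 0 is zero.

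For $r\ge1$, the variable $Y_{q^{r-1},q^r}$ is $\mathcal F_{q^r}$-measurable. By (3) and (4), its inner product with each of $Y_{q^{n-1},q^n}$, $\sigma(\beta_1)$ and $Y_{q^{n-1},1}$ is $\Xi(q^{r-1},q^r)$. The two copies of $Y_{q^{n-1},1}$ are independent given $\mathcal F_{q^n}$, so their inner product is $\Xi(q^{n-1},q^n)$. These values reproduce (2).

The new noise vectors have length tending to 1 and are asymptotically orthogonal to the other vectors. The squared length of the surrogate before clipping thus tends to $a_b^2+c_b^2=1$, as does $|x_b|^2$. Clipping therefore changes none of the limits. ∎

**Lemma 3.** *The Lipschitz constant of $P_b^n$ on the ball of radius 2 is $O_P(1)$.*

*Proof.* The map is constant if $n=0$, $j=0$ or $q=1$. Otherwise write $F_{q,1}(\alpha,\alpha')=\sum_{k\le j}A_k(\alpha)\alpha'^k$, with each $A_k$ polynomially bounded. With $y=y_{b-1}^{n-1}$, it suffices to bound the norms of the multilinear maps $V\phi_k$ for $1\le k\le j$, where
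$$\phi_k(h_1,\dots,h_k)=m^{-1/2}\Big(A_k(w_i\cdot y)\prod_{l\le k}w_i\cdot h_l\Big)_{i\le m}.$$

Chevet's inequality (Vershynin, 2018, section 8.7) gives $\mathbb E\max_{|h|=1}\|Wh\|_p\le C_p(\sqrt d+m^{1/p})$ for $p\ge2$. Take $p=2\nu$. By (1),
$$\max_{|h|=1}\frac1m\sum_i|w_i\cdot h|^{2\nu}=O_P(1).$$
All empirical moments of $A_k(w_i\cdot y)$ are $O_P(1)$, because $y$ is independent of $W$. Since $k<\nu$, Hölder's inequality shows that the maximum $L$ of $|\phi_k|$ over unit vectors is $O_P(1)$.

Given $W$ and $y$, for fixed unit vectors $h_0,\dots,h_k$, the value $\langle h_0,V\phi_k(h_1,\dots,h_k)\rangle$ is a centered Gaussian of variance at most $L^2/d$. The norm of this form is at most twice its maximum over a product of $1/(2k+2)$-nets of the sphere. That product has $e^{O(d)}$ points. A union bound shows that the norm is at most $CL$ with probability tending to 1. ∎

## C Propositions and proofs

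**Proof of proposition 1.** Let $u\sim N(0,I_d/d)$ be independent of the network. For $S\subseteq\{1,\dots,b\}$, let $t_{b,S}$ be the term of the Jacobian of the first $b$ blocks whose residual factors are indexed by $S$, applied to $u$. Then $t_{0,\emptyset}=u$, and for $S\subseteq\{1,\dots,b-1\}$,
$$t_{b,S}=a_bt_{b-1,S},\qquad t_{b,S\cup\{b\}}=c_bV_b\varphi[x_{b-1},t_{b-1,S}],\qquad\varphi(\alpha,\alpha')=\sigma_b'(\alpha)\alpha'.$$
We set $\sigma_b'=0$ where the derivative does not exist.

The proof of lemma 1(a) applies to this $\varphi$. It is polynomially bounded, and regression on the first coordinate shows that the required expectations are continuous wherever that coordinate has positive variance.

Initially $\langle x_0,u\rangle\to0$. By induction, $x_b$ and all the $t_{b,S}$ are asymptotically orthogonal, and each step multiplies a squared length by $a_b^2$ or by $c_b^2\chi_b$. Hence $|res^\lambda u|^2\to M(\lambda)$.

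The same recursion bounds all moments of $|t_{b,S}|$, so the convergence also holds in $L^1$. Averaging over $u$ gives the first claim. The second follows because the GSC is $\|res^0\|_{qm}|x_0|/|x_B|$ and $|x_B|\to1$. ∎

## D Theorems and proofs

### D.1 Theorem 1 - the lower bound

Fix any sequence of gray-box algorithms, one for each $d$. These include black-box algorithms.

We give the algorithm some extra queries. In round $n$, for each $b$, it also submits the coefficient vectors of the two polynomial maps
$$x\mapsto F_{q,1}[y_{b-1}^{n-1},x],\qquad x\mapsto F_{q,q'}[y_{b-1}^{n-1},x].$$
This takes at most $2\binom{d+j}j=O(N)$ queries. By induction, the algorithm knows all $P_b^n$ and $y_b^n$ after round $n$.

Let $\mathcal H_n$ be generated by the seed, all $W_b$, and the answers of the first $n$ rounds. Let $\Pi_b^n$ be the orthogonal projection onto the span of the queries to block $b$ in these rounds. Then $\Pi_b^0=0$. For $n\ge1$, $\Pi_b^n$ has rank $O(N)$ and is $\mathcal H_{n-1}$-measurable.

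We use the following Gaussian conditioning property.

> Given $\mathcal H_n$, the matrices $V_b\Pi_b^n$ are known. The matrices $V_b(I-\Pi_b^n)$ are independent over $b$, and each is distributed as a fresh copy of $V_b$ times $I-\Pi_b^n$.

It follows by induction on $n$. Given the past, the next queries are fixed, and the restrictions of a Gaussian matrix to orthogonal subspaces are independent.

The next lemma is the core of the proof. It says that, whatever the algorithm does, its remaining uncertainty is described by the surrogate network.

**Lemma 4.** *For every $n\ge0$ there is a noise $z$, independent of $\mathcal H_n$, such that $|x_b-s_b^n(z)|\to0$ for all $b$.*

*Proof.* We use induction on $n$. Put $\Psi_b=\sigma_b[x_{b-1}]$ if $n=0$, and $\Psi_b=R_q[y_{b-1}^{n-1},x_{b-1}]$ otherwise. By lemmas 1 and 2 and equation (3),
$$\rho_b(x_{b-1})=P_b^n(x_{b-1})+V_b\Psi_b,\qquad |\Psi_b|^2\to v_b^n. \tag{6}$$
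Write $\Pi=\Pi_b^n$.

**Step 1: the queries miss the remainder, that is, $|\Pi\Psi_b|\to0$.**

This is clear if $n=0$. It is also clear if $q=1$, since then $v_b^n=0$. So assume $n\ge1$ and $q<1$.

Let $z$ be the noise provided for round $n-1$. Write $y=y_{b-1}^{n-1}$ and $s=s_{b-1}^{n-1}(z)$. The tuple $(y,P_1^{n-1},\dots,P_{b-1}^{n-1})$ and the matrix $W_b$ are independent, and both are $\mathcal H_{n-1}$-measurable. Since $z$ is independent of $\mathcal H_{n-1}$, the pair $(y,s)$ is independent of $W_b$. Lemma 1(b) now gives $|\Psi_b-R_q[y,s]|\to0$.

It remains to show $|\Pi R_q[y,s]|\to0$. This statement involves only $\mathcal H_{n-1}$ and $z$, so we may take $z$ to be fresh. Primes on $s$, $\zeta$ and $\Psi$ below denote the same quantities computed from a second fresh noise $z'$.

Let $\bar s=\mathbb E_zs$. By lemma 2 and bounded convergence on the event $|y|\le2$,
$$|\bar s-y|^2=\mathbb E_{z,z'}\langle s-y,s'-y\rangle\to0 .$$
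Let $\theta=y/|y|$ if $q>0$, and $\theta=0$ if $q=0$. Put
$$\zeta=(I-\theta\theta^T)(s-\bar s),\qquad\hat\zeta=\zeta/|\zeta| .$$
If a denominator vanishes, choose a unit vector by a fixed rule, keeping $\hat\zeta\perp\theta$. Lemma 2 gives $|y-\sqrt q\,\theta|\to0$, $|\zeta-(s-y)|\to0$ and $|\zeta|^2\to1-q$. By lemma 1(b) again, we may replace $R_q[y,s]$ by
$$\tilde\Psi=R_q\big[\sqrt q\,\theta,\ \sqrt q\,\theta+\sqrt{1-q}\,\hat\zeta\big].$$

Let $\mathcal A_K$ be the event that $P_1^{n-1},\dots,P_{b-1}^{n-1}$ are $K$-Lipschitz on the unit ball. On this event, $\zeta$ is a centered, $C_K$-Lipschitz function of $z$, and $|\zeta'|\le2$. The coordinates of $z$ have variance $1/d$. Gaussian concentration, applied for fixed $z'$, therefore gives
$$\mathbb E_{z,z'}\langle\zeta,\zeta'\rangle^{2j+2}\le C_K\,d^{-j-1}\quad\text{on }\mathcal A_K. \tag{7}$$

Let $\Psi_*$ equal $\tilde\Psi$ when $\mathcal A_K$ holds and $|\zeta|^2\ge(1-q)/2$, and 0 otherwise. Condition on $z$, $z'$ and the blocks before $b$. Then $\langle\tilde\Psi,\tilde\Psi'\rangle$ is an average of $m$ independent terms of bounded variance. By (5), its mean has absolute value at most $|\langle\hat\zeta,\hat\zeta'\rangle|^{j+1}$. Together with (7), this yields
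$$\mathbb E\langle\Psi_*,\Psi_*'\rangle^2\le C_K\big(d^{-j-1}+m^{-1}\big).$$

Set $\Sigma=\mathbb E_z\Psi_*\Psi_*^T$, so that $\|\Sigma\|_F^2=\mathbb E_{z,z'}\langle\Psi_*,\Psi_*'\rangle^2$. The projection $\Pi$ does not depend on $z$. Hence
$$\mathbb E|\Pi\Psi_*|^2=\mathbb E\operatorname{tr}(\Pi\Sigma)\le\mathbb E\,\|\Pi\|_F\|\Sigma\|_F\le C_K\sqrt{N\big(d^{-j-1}+m^{-1}\big)}.$$
This tends to 0 by (1). By lemma 3, $\limsup_d\mathbb P(\Psi_*\ne\tilde\Psi)$ tends to 0 as $K\to\infty$. Step 1 follows.

**Step 2: the answers miss the remainder, that is, $|V_b\Pi\Psi_b|\to0$.**

This needs an argument because $\Pi$ depends on $V_b$. Let $\Psi_\circ=\Psi_b\mathbf 1\{|\Psi_b|\le2\}$. It is a function of $W_1,\dots,W_b$ and $V_1,\dots,V_{b-1}$, so
$$\mathbb E|V_b\Psi_\circ|^2=\mathbb E|\Psi_\circ|^2 .$$
Conditioning instead on $\mathcal H_n$ and $V_1,\dots,V_{b-1}$ gives
$$\mathbb E|V_b\Psi_\circ|^2=\mathbb E|V_b\Pi\Psi_\circ|^2+\mathbb E|(I-\Pi)\Psi_\circ|^2 .$$
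Subtracting, $\mathbb E|V_b\Pi\Psi_\circ|^2=\mathbb E|\Pi\Psi_\circ|^2$. This tends to 0 by step 1 and bounded convergence. By (6), $\Psi_\circ=\Psi_b$ with probability tending to 1.

**Step 3: the new noise.** Define
$$z_b=\frac{V_b(I-\Pi_b^n)\Psi_b}{|(I-\Pi_b^n)\Psi_b|},$$
using a fresh $N(0,I_d/d)$ vector if the denominator is zero. Given $\mathcal H_n$, $V_1,\dots,V_{b-1}$ and $z_1,\dots,z_{b-1}$, this vector is $N(0,I_d/d)$. So $z$ is a noise independent of $\mathcal H_n$.

By (6) and steps 1 and 2,
$$x_b=a_bx_{b-1}+c_bP_b^n(x_{b-1})+c_b\sqrt{v_b^n}\,z_b+o_P(1).$$
Since $|x_b|\to1$, we also have $x_b=\operatorname{clip}(x_b)+o_P(1)$. Lemma 3 and induction on $b$ now give $|x_b-s_b^n(z)|\to0$. ∎

We can now finish the lower bound. The output $\hat x$ and the map $s_B^n(\cdot)$ are $\mathcal H_n$-measurable. Let $z$ be given by lemma 4 and let $z'$ be fresh. Then
$$\begin{aligned}
\mathbb E|\hat x-x_B|^2&\ge\mathbb E|\operatorname{clip}\hat x-\operatorname{clip}x_B|^2\\
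&=\mathbb E|\operatorname{clip}\hat x-s_B^n(z)|^2+o(1)\\
&\ge\tfrac12\mathbb E|s_B^n(z)-s_B^n(z')|^2+o(1).
\end{aligned}$$
The last line bounds the conditional squared error below by the conditional variance. Its value is the same as for two fresh noises, so by lemma 2 it tends to $1-q_B^n=e_j(n)$. ∎

### D.2 Theorem 1 - a matching black-box algorithm

We construct estimates $\hat y_b^n$ with $|\hat y_b^n-y_b^n|\to0$, by induction on $n$ and then on $b$. Each depends only on blocks $1,\dots,b$ and on the random numbers used for those blocks. Start from $\hat y_b^0=y_b^0$ and $\hat y_0^n=x_0$.

Consider block $b$ in round $n$, and let $u=\hat y_{b-1}^{n-1}$. If $q=1$, query $u$ and set $\hat y_b^n=a_b\hat y_{b-1}^n+c_b\rho_b(u)$.

If $q<1$, put $t=1-q$ and $\tau=q'-q$. Query the points $u+\sqrt{t/d}\,\gamma_i$ for independent $\gamma_1,\dots,\gamma_N\sim N(0,I_d)$. Once all answers of the round have arrived, go through the blocks in order. With $h=\hat y_{b-1}^n-u$, set
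$$\hat y_b^n=a_b\hat y_{b-1}^n+\frac{c_b}N\sum_{i\le N}\ell_h(\gamma_i)\,\rho_b\big(u+\sqrt{t/d}\,\gamma_i\big).$$
The weights are the real polynomials
$$\ell_h(\gamma)=\sum_{k\le j}\frac{(d/t)^{k/2}}{k!}\Big\langle\mathbb E_{\gamma'}(\gamma+\mathrm i\gamma')^{\otimes k},\ \mathbb E_{\gamma'}\big(h+\mathrm i\sqrt{\tau/d}\,\gamma'\big)^{\otimes k}\Big\rangle,$$
where $\gamma'\sim N(0,I_d)$. The average over $i$ equals $V_b\hat\phi$, with
$$\hat\phi=\frac1N\sum_i\ell_h(\gamma_i)\,\sigma\big[u+\sqrt{t/d}\,\gamma_i\big].$$
The pair $(u,h)$ is independent of block $b$ and of the $\gamma_i$.

*Variance.* The first tensor in $\ell_h$ is the $k$-th Hermite tensor. The second has norm at most $C(1+|h|)^k$. Hence $\mathbb E_\gamma\ell_h^2\le Cd^j(1+|h|)^{2j}$. Gaussian hypercontractivity for polynomials of degree $j$ gives $\mathbb E_\gamma\ell_h^4\le9^j(\mathbb E_\gamma\ell_h^2)^2$. By Cauchy–Schwarz,
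$$|\hat\phi-\mathbb E_\gamma\hat\phi|^2=O_P(d^j/N)\to0 .$$

*Mean.* Take a row $w$ of $W_b$, and put $\omega=|w|^2/d$. By Gaussian integration by parts, the corresponding entry of $\sqrt m\,\mathbb E_\gamma\hat\phi$ is
$$\sum_{k\le j}\frac{(t\omega)^{-k/2}}{k!}\,\mathbb E\big[\sigma(w\cdot u+\sqrt{t\omega}\,g)H_k(g;1)\big]\,H_k(w\cdot h;\tau\omega).$$
With $\omega$ replaced by 1, this is $F_{q,q'}(w\cdot u,w\cdot(u+h))$. The replacement changes it by at most
$$C|\omega-1|\big(1+\omega+\omega^{-1}+|w\cdot u|+|w\cdot h|\big)^C.$$
This bound tends to 0 in mean square over $w$, uniformly for bounded $u$ and $h$. So $|\mathbb E_\gamma\hat\phi-F_{q,q'}[u,u+h]|\to0$.

By lemma 1(b), $|\hat\phi-F_{q,q'}[y_{b-1}^{n-1},y_{b-1}^n]|\to0$. The same holds for $q=1$ with $\hat\phi=\sigma[u]$. This difference is independent of $V_b$, so its image under $V_b$ also tends to 0. This completes the induction.

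Output $\hat x=\operatorname{clip}\hat y_B^n$. By lemma 2, $|\hat x-x_B|^2\to1-q_B^n$. The moments of $|x_B|$ are bounded, so the expectations converge as well. ∎

### D.3 Theorem 2 - effective depth is necessary

From here on write $u_b^n=1-q_b^n$, with $u_b^{-1}=1$. The *odds* of a probability $u$ are $u/(1-u)$.

**Lemma 5.** *If all blocks use the same $\sigma$, then passing from $u_{b-1}^n$ to $u_b^n$ multiplies the odds by at least $2^{\eta_1c_b^2}$.*

*Proof.* The case $u_{b-1}^n=1$ is immediate. A node has at least the rank of each child, and $\xi(q)\le q-\eta_1q(1-q)$. So $u_b^n\ge u+\varepsilon u(1-u)$, where $u=u_{b-1}^n$ and $\varepsilon=\eta_1c_b^2\le1$. The odds grow by a factor of at least
$$\frac{1+\varepsilon(1-u)}{1-\varepsilon u}\ge1+\varepsilon\ge2^\varepsilon. \qquad∎$$

*Upper bounds.* $M(\lambda)$ is the expected number of leaves whose path from the root has at least $\lambda$ residual nodes. Hence $e_0(n)\le M(n+1)$, which gives $D_0(\epsilon)\le\Lambda(\epsilon)$.

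For $\kappa'>\kappa$ and $\lambda\ge\kappa'T$,
$$M(\lambda)\le\Big(\frac\chi{\kappa'}\Big)^{\lambda}\prod_b(a_b^2+c_b^2\kappa')\le\exp\Big(T\big(\kappa'\ln(e\chi/\kappa')-1\big)\Big)\to0 .$$
So $\limsup\Lambda(\epsilon)/T\le\kappa$.

*Lower bound.* Fix $\kappa'\in(\chi,\kappa)$. Choose an integer $K$ such that $\chi_K=\sum_l\min(l,K)p_l$ satisfies $\kappa'\ln(e\chi_K/\kappa')>1$. By Stirling's formula, there is an integer $r\ge1$ such that, with $t=r/\kappa'$,
$$e^{-t}(\chi_Kt)^r/r!\ge3 .$$
Take a small $\delta\in(0,1)$, and let $b_0$ be as in the definition of increasing dilution. Cut the blocks after $b_0$ into consecutive groups with weights in $[t,t+\delta]$.

Start from a node at the top of a group, and keep only the first $K$ children of every node. Let $Z$ count the descendants at the bottom of the group that are reached through exactly $r$ residual nodes.

Then $\mathbb EZ$ equals $\chi_K^r$ times the probability that independent Bernoulli variables with means $c_b^2$ sum to $r$. Their sum is within total variation distance $\sum c_b^4\le\delta(t+1)$ of a Poisson variable with the same mean. So $\mathbb EZ\ge2$ for all small $\delta$. Bounding $Z$ by the whole population and applying Cauchy–Schwarz at each level,
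$$\mathbb EZ^2\le\prod_{b\text{ in group}}(a_b^2+c_b^2K^2)\le e^{K^2(t+1)}=:1/\alpha .$$

Suppose $u^n\ge\alpha$ at the bottom of the group. The subtrees below the counted descendants are independent, so at the top
$$u^{n+r}\ge\mathbb E\big[1-(1-\alpha)^Z\big]\ge\alpha\mathbb EZ-\tfrac12\alpha^2\mathbb EZ^2\ge\alpha .$$
Starting from $u^{-1}=1$, we get $u^{ir-1}\ge\alpha$ after $i$ groups.

Since $\sigma$ is nonlinear, $\eta_1>0$. By lemma 5, a final stretch of blocks of bounded weight raises this probability above $\epsilon$. Hence
$$D_0(\epsilon)\ge r\Big\lfloor\frac{T-O(1)}{t+\delta}\Big\rfloor .$$
Let $T\to\infty$, then $\delta\to0$, then $\kappa'\to\kappa$. This gives $\liminf D_0(\epsilon)/T\ge\kappa$. Together with the upper bounds, both limits follow. ∎

### D.4 Theorem 3 - dilution does not preserve depth

*Lower bound.* Suppose $u^n\ge1-1/(2j+2)$ at some level. By lemma 5 this remains true at all higher levels. We show that $u^{n+1}$ has odds at least $2j+2$ after further blocks of weight at most $\tau_j$.

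A residual node has more than $j$ children with probability $\eta_j$. By Bernoulli's inequality, its first $j+1$ children then all have rank above $n$ with probability at least $1/2$. In that case its own rank exceeds $n+1$. Thus
$$u_b^{n+1}\ge a_b^2u_{b-1}^{n+1}+c_b^2\eta_j/2 .$$
After blocks of total weight between 1 and 2, we have $u^{n+1}\ge(1-e^{-1})\eta_j/2\ge\eta_j/4$. By lemma 5, further weight $\eta_1^{-1}\log_2(8(j+1)/\eta_j)$ raises its odds to at least $2j+2$. Rounding up to whole blocks adds at most 1. The total is at most $\tau_j$.

Odds of $2j+2$ imply the hypothesis we started from, so the argument can be repeated. Begin with $u^{-1}=1$ and repeat $r=\lfloor T/\tau_j\rfloor$ times. Then $u_B^{r-1}>1/2$, so $D_j\ge r$. Finally, $\ln G^2\le(\chi-1)T$.

*Upper bound.* A tree of rank at least $r\ge1$ has at least $(j+1)^{r-1}$ leaves. For $r=1$ this holds because every node above level 0 has a child. For $r\ge2$, either one child of the root has rank at least $r$, or $j+1$ children have rank at least $r-1$, and induction on the level applies.

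The expected number of leaves is $G^2$. Markov's inequality gives $e_j(n)\le G^2(j+1)^{-n}$ for every architecture.

*Centered ReLU.* Integrating by parts twice gives, for even $l\ge2$,
$$p_l=\frac{((l-3)!!)^2}{(\pi-1)\,l!}.$$
This is of order $l^{-5/2}$. So $\eta_j$ is of order $j^{-3/2}$, and $\tau_j\le C\ln(j+1)$ with an absolute constant. The two bounds then match as claimed. ∎

### D.5 Theorem 4 - gradual networks are less efficient

We first show that, for all integers $l\ge1$ and all $t\in[0,1]$,
$$\psi_l(t):=(1-\tfrac34t)(1-t)^{l-1}(1+3lt)\le\tfrac85 . \tag{8}$$
Divide the last factor by $A=3l/(l-\frac14)$. The $l+1$ factors then sum to $l+1/A$. By the AM–GM inequality,
$$\psi_l(t)\le A\Big(1-\frac x{l+1}\Big)^{l+1},\qquad x=1-\frac1A=\frac23+\frac1{12l}.$$
For $l=1$ the right side is $25/16$. For $l\ge2$ its logarithm is at most
$$\ln3+\frac1{4l-1}-x-\frac{x^2}{2(l+1)}\le\ln3-\frac23+\frac1l\Big(\frac27-\frac1{12}-\frac4{27}\Big)<0.46<\ln\frac85 .$$
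This proves (8).

Now take $j=1$. Put $\varepsilon_b=\frac85c_b^2(\chi_b-1)<1$ and $\Gamma_b=\prod_{i\le b}(1-\varepsilon_i)^{-1}$. We claim that
$$\frac{u_b^n}{1-u_b^n}\le4^{1-n}\Gamma_b\qquad\text{for all }n\ge1. \tag{9}$$

For $n=1$, a tree with no branching has rank at most 1. A node at level $i$ branches with probability $c_i^2(1-p_{i,1})\le\varepsilon_i$. So $q_b^1\ge1/\Gamma_b$, which gives (9).

For $n\ge2$ we use induction on $b$. The case $b=0$ is clear. The function $\Xi(q,q')=\xi(q)+\xi'(q)(q'-q)$ is nondecreasing in each argument on $q\le q'$. To bound $u_b^n$ through (2), we may therefore lower $q$ and $q'$ until the induction hypothesis holds with equality.

Write $u=1-q'$ and $t=1-q$. The odds of $t$ are then four times those of $u$. Equivalently,
$$q'-q=3uq,\qquad q=q'(1-\tfrac34t).$$
By (2),
$$u_b^n\le u+c_b^2\sum_lp_{b,l}\Delta_l,\qquad \Delta_l=q'-q^l-lq^{l-1}(q'-q).$$
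Here $\Delta_1=0$, and
$$\Delta_{l+1}-\Delta_l=q^lu+l(q'-q)q^{l-1}t=u(1-u)\,\psi_l(t).$$
By (8), $\Delta_l\le\frac85(l-1)u(1-u)$. Hence $u_b^n\le u+\varepsilon_bu(1-u)$. The odds grow by a factor of at most
$$\frac{1+\varepsilon_b(1-u)}{1-\varepsilon_bu}\le\frac1{1-\varepsilon_b},$$
which proves (9).

Finally, for $0\le s\le\delta$ we have $-\ln(1-\frac85s)\le\frac85s/(1-\frac85\delta)$ and $s\le(1+\delta)\ln(1+s)$. Taking $s=c_b^2(\chi_b-1)$ and summing over $b$ gives
$$\log_2\Gamma_B\le\frac85\cdot\frac{1+\delta}{1-8\delta/5}\log_2G^2 .$$
By (9), $e_1(n)\le1/2$ as soon as $n\ge1+\frac12\log_2\Gamma_B$. The theorem follows. ∎
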